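# Technical Report: The Length of Closed-Form Expressions for the Joint Statistics of Partial Sums of Ordered i.n.d. Exponential Random Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Closed forms for partial sums of $N$ ordered independent non-identically distributed (i.n.d.) exponential random variables (RVs) are used to analyze diversity receivers in Rayleigh fading. The known general expressions have exponentially many terms, and we determine how far they can be shortened. By a closed form we mean a polynomial in analytically continuable special functions of at most $k$ variables, evaluated at arithmetic expressions in the $N$ rates. For any choice of partial sums in which the $\lfloor N/2\rfloor$ largest RVs do not all carry the same transform variable, the shortest closed form of the joint moment generating function (MGF) has length $2^{N-k}$, up to a factor $O(N)$. The same holds, up to a polynomial factor, for the capture probability of a generalized selection combining (GSC) RAKE receiver with $m\ge2$ fingers and threshold $2m/N\le T<1$. The lower bounds are unconditional. They rest on an exact description of the poles of the joint MGF. We also treat exponentially decaying power delay profiles and outage under self-interference.

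## I. Introduction

A GSC receiver sorts its $N$ paths by strength and combines the best $m$. Its performance is therefore governed by partial sums of ordered RVs. Nam, Alouini and Yang [2] gave an MGF-based method for the joint statistics of such sums when the paths are identically distributed. Nam, Yang, Alouini and Kim [1] extended it to i.n.d. paths and obtained closed forms in the exponential case. Their main application is the capture probability, the probability that the combined paths hold more than a fraction $T$ of the total power. For $m\ge2$, their expression has at least $\binom Nm(2^{N-m}-1)$ terms, which is $3^{N-o(N)}$ at $m=N/3$.

Other exact expressions include a mixture over all $N!$ orderings [3] and single integrals for the MGF of the GSC output [4]. On the numerical side, there are rare-event estimators [5] and polynomial-time recursions for a fixed number of order statistics [6]. These results leave open whether a short closed form exists, perhaps in terms of hypergeometric or Meijer $G$ functions. We know of no earlier lower bound for this question.

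We answer it in a model that admits essentially arbitrary special functions with rational arguments. Under the conditions in the abstract, special functions of $k$ variables save a factor $2^k$ and no more, up to polynomial factors. A closed form of polynomial length thus needs a function of $N-O(\log N)$ variables. Without special functions, the $3^N$ of [1] can be lowered to $2^N$, and the base $2$ is optimal. The exponential cost already appears with two fingers, although one finger with $T\ge1/2$ needs only $O(N^2)$ symbols.

Several ingredients have earlier sources. Bounding the length of a purely arithmetic formula by its degree is classical. Representation by functions of few variables has been studied in connection with Hilbert's thirteenth problem [7], and our class of special functions is modeled on those of Khovanskii [8]. Our counting argument combines an idea used to count invariant hypersurfaces of vector fields [9] with the fact that a $k$-dimensional subspace contains at most $2^k$ zero-one vectors [10]. The description of the poles uses a theorem of Duchamp and Thibon [11], [12]. The link between residues of sums over orderings and Lie brackets is known in other settings; see, e.g., [13].

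## II. Problem Statement and Main Idea

Let $u_1\ge\dots\ge u_N$ be the ordered values of independent exponential RVs with rates $\lambda_i=1/\bar\gamma_i$. Put $I_N=\{1,\dots,N\}$ and $\Lambda=\lambda_1\cdots\lambda_N$. We write

$$x(S)=\sum_{b\in S}x_b,\qquad x^S=\prod_{b\in S}x_b,\qquad \binom n{\ge j}=\sum_{i\ge j}\binom ni .$$

Note that $\binom n{\ge j}\ge2^{n-1}$ when $j\le(n+1)/2$.

For real weights $w_1,\dots,w_N$, define

$$M_w(\lambda)=E\Big\{\exp\Big(-\sum_{j=1}^Nw_ju_j\Big)\Big\},\qquad c_j=w_1+\dots+w_j. \tag{1}$$

Every joint MGF in [1] has this form. The weight $w_j$ is the transform variable of the partial sum containing $u_j$, or $0$ if no sum contains it. Unless stated otherwise, weights and thresholds are constants and the rates are the variables.

A *special function of $k$ variables* is an analytic germ $g$ at a point $a\in\mathbb C^k$ with the following property. There are countably many entire functions $\phi$, none vanishing at $a$, such that $g$ continues analytically along every path from $a$ that avoids their zeros. At a generic base point this covers algebraic functions, meromorphic functions on $\mathbb C^k$, logarithms, and the incomplete gamma, Bessel, hypergeometric, Meijer $G$ and Lauricella functions. A parameter that depends on the rates counts as a variable.

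An *arithmetic formula* is an expression in the rates and complex constants using $+,-,\times,\div$. A *closed form* for $F$ is an identity

$$F(\lambda)=\Phi\big(g_1(r_1(\lambda)),\,g_2(r_2(\lambda)),\dots\big), \tag{2}$$

valid near some point $\lambda^0$ with positive coordinates. Here $\Phi$ is a polynomial, $r_i$ is a list of $k_i$ arithmetic formulas defined at $\lambda^0$, and $g_i$ is a finite tuple of special functions based at $r_i(\lambda^0)$. Since (2) is only required locally, expressions with unit step functions are included.

We measure a closed form in three ways:

- Its *arity* is $\max_ik_i$.
- Its *length* is $L=\sum_iL_i$, where $L_i$ is the number of occurrences of rates in $r_i$. The constants and the whole polynomial $\Phi$ are free.
- Its *size* is the total number of symbols when all finite sums are written out, a function name being one symbol.

Size is at least length, and all our lower bounds for (2) apply to length. The model does not allow unrestricted nesting of special functions or division by them. Such a subexpression must be counted as one special function of all the rational arguments inside it. Our bounds say nothing about numerical approximation.

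The lower bounds are proved in two steps:

- **Step I:** Show that one list of $k$ arguments and length $L$ can account for at most $2^{k+2}L$ poles of the form $\lambda(S)=\text{const}$.
- **Step II:** Show that exponentially many such poles survive the cancellations in the sum over orderings.

## III. Common Functions and Useful Relations

### A. Common Functions

For an ordering $\pi=(\pi_1,\pi_2,\dots)$ of a set, let $\pi[l]=\{\pi_1,\dots,\pi_l\}$.

**i) The residue function.** For a word $w=w_1\cdots w_j$ and a set $S$ of size $j$, define

$$R_w=\sum_{\pi\text{ ordering of }S}\ \prod_{l=1}^{j-1}\frac1{\lambda(\pi[l])+c_l}\qquad\text{on the hyperplane }\lambda(S)+c_j=0. \tag{3}$$

Call a word *degenerate* if it is constant of length at least two, or is a palindrome of even length.

**ii) Subset sums.** For $S\subseteq U\subseteq I_N$, define

$$E_h(S,U)=\sum_{B\subseteq S,\,|B|=h}\frac1{x^By^{U\setminus B}},\qquad \hat E_h(S,U)=\sum_{B\subseteq S,\,|B|=h}\frac{x(B)}{x^By^{U\setminus B}}. \tag{4}$$

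These are the coefficients of $t^h$ in the polynomials

$$\Pi(t)=\frac1{y^U}\prod_{b\in S}\Big(1+\frac{ty_b}{x_b}\Big)\qquad\text{and}\qquad \Pi(t)\sum_{b\in S}\frac{ty_b}{1+ty_b/x_b},$$

respectively. Each coefficient is a fixed linear combination of the values at $t=1,\dots,N+1$. Hence both functions in (4) have formulas of size $O(N^2)$ in $x$ and $y$. This is Ben-Or's interpolation method; see [14].

### B. Simplifying Relationships

**i) Sum over orderings** (cf. [3]). The joint density of the $u_j$ is $\Lambda\sum_\pi\exp(-\sum_j\lambda_{\pi_j}u_j)$. Integrating over the spacings $u_l-u_{l+1}\ge0$, with $u_{N+1}=0$, gives

$$M_w=\Lambda\sum_\pi\prod_{l=1}^N\frac1{\lambda(\pi[l])+c_l}. \tag{5}$$

We identify $M_w$ with this rational function.

**ii) Vanishing of the residue function.** We show in Appendix A that

$$R_w\equiv0\quad\Longleftrightarrow\quad w\text{ is degenerate}. \tag{6}$$

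**iii) Two partial sums.** Let $w_1=\dots=w_m$ and $w_{m+1}=\dots=w_N$, and put $x_b=\lambda_b+w_1$ and $y_b=\lambda_b+w_N$. We show in Appendix B that

$$M_w=\Lambda\sum_{|S|\ge m}\frac{(-1)^{|S|-m}\,\hat E_m(S,I_N)}{\lambda(S)+c_{|S|}}. \tag{7}$$

**iv) Difference of two partial sums.** For $\theta\ge0$, let

$$Z_1=\sum_{j\le m}u_j,\qquad Z_2=\sum_{j>m}u_j,\qquad W=Z_1-\theta Z_2.$$

The weights of $W$ are $w=(1,\dots,1,-\theta,\dots,-\theta)$. For $\theta>0$, we have $c_j<0$ exactly when

$$j>J:=\lfloor m+m/\theta\rfloor .$$

When $c_{|S|}\ne0$, put $s_S=\lambda(S)/c_{|S|}$. For generic rates these numbers are distinct. By (5), the partial fraction expansion of $E\{e^{sW}\}=M_{-sw}$ is then $\sum_SA_S/(1-s/s_S)$, where

$$A_S=\frac\Lambda{\lambda(S)}\sum_{\pi:\ \pi[|S|]=S}\ \prod_{l\ne|S|}\frac1{\lambda(\pi[l])-c_ls_S}. \tag{8}$$

Inverting term by term gives, for $z\ge0$,

$$\Pr[W>z]=\sum_{S:\ c_{|S|}>0}A_Se^{-zs_S},\qquad \Pr[W<0]=\sum_{S:\ c_{|S|}<0}A_S. \tag{9}$$

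If $|S|>m$, only the term indexed by $S$ in the expansion (7) of $M_{-sw}$ is singular at $s=s_S$. Therefore

$$A_S=\frac{(-1)^{|S|-m}\Lambda}{\lambda(S)}\,\hat E_m(S,I_N),\qquad\text{with }x_b=\lambda_b-s_S,\quad y_b=\lambda_b+\theta s_S. \tag{10}$$

## IV. Lower Bound for Functions with Many Poles

**Theorem IV.1** (Poles versus length). *Let $F=P/Q$, where $P$ is entire and $Q$ is a polynomial in the rates. Suppose that $F$ has poles along $D$ hyperplanes $H_S=\{\lambda(S)=\beta_S\}$, with distinct nonempty sets $S$. Then every closed form for $F$ satisfies*

$$\sum_i2^{k_i+2}L_i\ge D.$$

*In particular, a closed form of arity at most $k$ has length at least $2^{-k-2}D$.*

*Proof.* After cancelling common linear factors, we may assume that $Q$ vanishes on each $H_S$ and that $P$ does not vanish identically on it.

*i) Each list has few exceptional hyperplanes.* Consider one list $r=(a_1/b_1,\dots,a_k/b_k)$ of length $L$, with each fraction in lowest terms, and put $b=b_1\cdots b_k$. By induction, a formula with $l$ occurrences of variables has numerator and denominator of degree at most $l$. Hence $\deg b\le L$. Also, every minor of the matrix with rows $b_i\nabla a_i-a_i\nabla b_i$ has degree at most $2L$.

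Let $\rho\le k$ be the generic rank of this matrix. If $\rho=0$, then $r$ is constant and we call no hyperplane exceptional. Otherwise, choose a submatrix $G$ of $\rho$ rows and a set $\Gamma$ of $\rho$ columns with $\Delta=\det G_\Gamma\not\equiv0$. For each row vector $e\in\{0,1\}^\Gamma$, put

$$V_e=e\,G_\Gamma^{-1}G .$$

By Cramer's rule, each entry of $V_e$ is $p/\Delta$ with $\deg p\le2L$. Wherever $b\Delta\ne0$, the vector $V_e$ is the only vector in the row space of the Jacobian of $r$ whose restriction to $\Gamma$ is $e$.

Let $\mathbf 1_S$ be the indicator vector of $S$. Call $H_S$ *exceptional* if $b\Delta$ vanishes identically on it, or else if $V_e=\mathbf 1_S$ identically on it for some $e$.

There are at most $3L$ hyperplanes of the first kind. For the second kind, $e$ must be nonzero. Fix such an $e$. If $V_e$ is constant, it equals $\mathbf 1_S$ for at most one $S$. If not, some entry $p/\Delta$ is nonconstant. The polynomial $p(p-\Delta)$ is then nonzero, has degree at most $4L$, and vanishes on every hyperplane associated with $e$. The number of exceptional hyperplanes is therefore at most

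$$3L+(2^\rho-1)\,4L\le2^{k+2}L.$$

*ii) The other hyperplanes are not singular for the list.* Let $H_S$ be non-exceptional, and let $\phi$ be entire with $\phi(r(\lambda^0))\ne0$. We claim that $\phi\circ r$ does not vanish identically on $H_S$. This is clear if $\rho=0$.

Otherwise, there is a point of $H_S$ at which $b\Delta\ne0$ and $\mathbf 1_S$ is outside the row space of the Jacobian. The $\rho$ selected components of $r$, together with $\lambda(S)-\beta_S$, extend to a system of local coordinates on a polydisc around this point. On that polydisc the differential of every component of $r$ is a combination of the differentials of the selected ones. So $r$ does not depend on the coordinate $\lambda(S)-\beta_S$.

If $\phi\circ r$ vanished on $H_S$, it would thus vanish on the polydisc, and hence on the connected set $\{b\ne0\}$. This set contains $\lambda^0$, which proves the claim.

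*iii) Continuation to a pole.* Suppose that $D>\sum_i2^{k_i+2}L_i$. Then some $H_S$ is exceptional for none of the lists. Consider $P$, the denominators of all the lists, and the countably many functions $\phi\circ r_i$, where $\phi$ belongs to a special function in $g_i$. By ii), each of them vanishes only on a null subset of $H_S$. Choose $\lambda^1\in H_S$ at which none vanishes.

On the complex line $\lambda^0+t(\lambda^1-\lambda^0)$, the denominators and the functions $\phi\circ r_i$ have countably many zeros in total, none at $t=0$ or $t=1$. The complement of a countable subset of $\mathbb C$ is path connected, so some path from $\lambda^0$ to $\lambda^1$ avoids all these zeros.

Every $g_i\circ r_i$ continues analytically along this path. Hence so does the right-hand side $\tilde F$ of (2), and the identity $Q\tilde F=P$ persists. At $\lambda^1$ it gives $P(\lambda^1)=0$, a contradiction. ∎

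## V. Joint MGF of Arbitrary Partial Sums

**Theorem V.1** (Poles of the joint MGF). *Every pole of $M_w$ is simple and lies on a hyperplane $\lambda(S)+c_{|S|}=0$. For $|S|=j\ge2$, this hyperplane is a pole if and only if the word $w_1\cdots w_j$ is not degenerate.*

*Proof.* The first statement follows from (5). For the second, multiply (5) by $\lambda(S)+c_j$ and restrict to the hyperplane. Only the orderings with $\pi[j]=S$ remain, and their sum factors as

$$\Lambda\cdot R_{w_1\cdots w_j}\cdot\sum_{\tau\text{ ordering of }I_N\setminus S}\ \prod_{l=1}^{N-j}\frac1{\lambda(\tau[l])+c_{j+l}-c_j}.$$

The first factor is not identically zero on the hyperplane, because $j\ge2$. The last is positive when the rates outside $S$ are large. The result now follows from (6). ∎

For example, Fig. 1 of [1] uses the groups of ranks $\{1,2,5,6\}$, $\{3,4\}$ and $\{7,8\}$. Its word is $aabbaacc0\cdots0$. For distinct nonzero $a,b,c$, the poles with $|S|=2$ and $|S|=6$ cancel, and all others with $|S|\ge2$ remain.

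**Theorem V.2** (Length of the joint MGF). *Suppose that $w_1,\dots,w_{\lfloor N/2\rfloor}$ are not all equal. For $1\le k\le N$, the least length $L$ of a closed form for $M_w$ of arity at most $k$ satisfies*

$$2^{N-k-4}\le L\le N\,2^{N-k+1}.$$

*Proof.* Let $w_1=\dots=w_m\ne w_{m+1}$, so that $m+1\le N/2$. No prefix of odd length $j>m$ is degenerate. By Theorem V.1 and Pascal's rule, the number of poles is at least

$$\sum_{j>m,\ j\text{ odd}}\binom Nj\ \ge\ \binom{N-1}{\ge m+1}\ \ge\ 2^{N-2}.$$

Theorem IV.1 gives the lower bound.

For the upper bound, use the $2^{N-k+1}$ lists $(\lambda_1,\dots,\lambda_{k-1},\lambda(S''))$ with $S''\subseteq\{k,\dots,N\}$. Each has length at most $N$. Every rate and every reciprocal in (5) is a rational function of one of these lists, and $M_w$ is a polynomial in them. ∎

## VI. Short Closed-Form Expressions for Two Partial Sums

The upper bound in Theorem V.2 uses the fact that $\Phi$ is free. For the two sums $Z_1$ and $Z_2$, the same exponent is attained when every symbol is counted.

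**Theorem VI.1** (Size for two partial sums). *Let $1\le m<N$, $\theta>0$ and $J<N$.*

*i) $\Pr[W<0]$ has an arithmetic formula of size $O\big(N^3\binom N{\ge J+1}\big)$.*

*ii) For $1\le k\le N$, both $\Pr[W<0]$ and the MGF in (7) have closed forms of arity at most $k$ and size $O(N^42^{N-k})$.*

*These expressions hold for all positive rates at which their denominators are nonzero.*

*Proof.* For i), insert (10) in (9). Each $x_b$ and $y_b$ has size $O(N)$, so each $A_S$ has size $O(N^3)$. Together with (7), this also proves ii) for $k\le2$.

Let $k\ge3$, $K=\{1,\dots,k-2\}$ and $U=I_N\setminus K$. Split each set as $S=S'\cup S''$, with $S'\subseteq K$ and $S''\subseteq U$. Splitting $B$ in (4) in the same way gives

$$\hat E_m(S,I_N)=\sum_{h=0}^m\Big[\hat E_h(S',K)\,E_{m-h}(S'',U)+E_h(S',K)\,\hat E_{m-h}(S'',U)\Big].$$

Write the right-hand side as $\sum_{\nu=1}^{2m+2}f_\nu(S')\tilde f_\nu(S'')$.

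In (7), fix $S''$ and $\nu$, and take out the factor $\tilde f_\nu(S'')$, which has size $O(N^2)$. The remaining sum over $S'$ is one rational function of $\lambda_K=(\lambda_1,\dots,\lambda_{k-2})$ and $\lambda(S'')$. This proves the claim for the MGF.

In (10), the factor $\tilde f_\nu$ still depends on $S'$ through $s_S$. To separate it, put $x_b=\lambda_b-s$ and $y_b=\lambda_b+\theta s$ with $s$ free. Since $|U|\ge2$, the function $\tilde f_\nu$ vanishes at $s=\infty$. Its poles in $s$ are simple, so

$$\tilde f_\nu(S'';s)=\sum_p\frac{\tilde f_{\nu,p}(S'')}{s-p},\qquad p\in\{\lambda_b,\ -\lambda_b/\theta:\ b\in U\}.$$

Each residue is a constant multiple of a function (4) of the pair $(S''\setminus\{b\},U\setminus\{b\})$, evaluated at $s=p$. It therefore has size $O(N^2)$.

Now define the following rational functions of $k$ variables:

$$g_{\nu,j}(\lambda_K,\sigma,p)=\sum_{S'\subseteq K,\ |S'|+j>J}\ \frac{(-1)^{|S'|+j-m}f_\nu(S';s)}{(\lambda(S')+\sigma)(s-p)}\bigg|_{s=(\lambda(S')+\sigma)/c_{|S'|+j}} .$$

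By (9) and (10),

$$\Pr[W<0]=\Lambda\sum_{S''\subseteq U}\sum_\nu\sum_p\tilde f_{\nu,p}(S'')\;g_{\nu,|S''|}\big(\lambda_K,\lambda(S''),p\big).$$

This expression has $O(N^22^{N-k})$ terms, each of size $O(N^2)$. ∎

The functions $g_{\nu,j}$ are defined for this purpose. For the MGF with fixed $m$, Appendix B shows that the standard Lauricella functions give the same saving.

## VII. Application Examples

### A. Capture Probability of GSC RAKE Receivers

**Theorem VII.1** (Length of the tail of $W$). *Let $m\ge2$, $\theta>0$, $J<N$ and $z\ge0$. Every closed form for $\Pr[W>z]$ of arity at most $k$ has length at least*

$$2^{-k-2}\binom{N-1}{\ge J}.$$

*This is at least $2^{N-k-4}$ when $J\le N/2$.*

*Proof.* Fix $\lambda_N=\lambda_N^0>0$, which increases neither length nor arity. By (9), the tail is an entire function of the other rates divided by a polynomial.

Since $c_1=1$, comparing (8) with (5) gives

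$$A_{\{N\}}=M_{w'}(\lambda_1,\dots,\lambda_{N-1}),\qquad w'=-\lambda_N\,(w_2,\dots,w_N). \tag{11}$$

As $m\ge2$, every prefix of $w'$ of length at least $m$ begins with $-\lambda_N$ and ends with $\theta\lambda_N$. No such prefix is degenerate. By Theorem V.1, $A_{\{N\}}$ has a pole along

$$\lambda(S)-c_{|S|}\lambda_N=0\qquad\text{for every }S\ni N\text{ with }|S|>m. \tag{12}$$

We claim that no other term of the first sum in (9) has this pole when $|S|>J$. In that case $c_{|S|}<0$. The linear form (12) then has support $S$, and its largest coefficient occurs only at $N$.

Consider a term $A_{S_0}$ with $c_{|S_0|}>0$, so that $|S_0|\le J$. By (8), its only possible denominator with support $S$ is

$$\lambda(S)+\frac{|c_{|S|}|}{c_{|S_0|}}\,\lambda(S_0),\qquad S_0\subset S.$$

The largest coefficient of this form occurs exactly on $S_0$. It is thus proportional to (12) only if $S_0=\{N\}$. Non-proportional homogeneous forms cannot define the same hyperplane after $\lambda_N\ne0$ is fixed, so the claim holds.

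The tail therefore has a pole of the form $\lambda(S\setminus\{N\})=\text{const}$ for each of the $\binom{N-1}{\ge J}$ sets $S\ni N$ with $|S|>J$. Theorem IV.1 completes the proof. ∎

The capture probability of [1] is

$$\Pr\Big[\frac{Z_1}{Z_1+Z_2}>T\Big]=\Pr[W>0],\qquad \theta=\frac T{1-T},\quad J=\lfloor m/T\rfloor .$$

For $m\ge2$, Theorems VI.1 and VII.1 give two conclusions, each exact up to a factor $O(N^4)$:

- If $2m/N\le T<1$ and $1\le k\le N$, the smallest closed form of arity at most $k$ has size $2^{N-k}$.
- For every nontrivial threshold $m/N<T<1$, the smallest arithmetic formula has size $\binom{N-1}{\ge J}$. Here we use $\binom N{\ge J+1}\le N\binom{N-1}{\ge J}$.

The condition $m\ge2$ is needed. For $m=1$ and $T\ge1/2$, at most one path can exceed the threshold. The capture probability is then $\sum_a\prod_{b\ne a}\lambda_b/(\lambda_b+\theta\lambda_a)$, which has size $O(N^2)$.

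### B. Exponentially Decaying Power Delay Profile

The application in [1] is motivated by exponentially decaying profiles. One might hope for a short formula in $T$ alone for such a profile, with all constants computed in advance. For arithmetic formulas this is also impossible.

**Theorem VII.2** (A fixed profile). *Let $\bar\gamma_i=e^{-\delta(i-1)}$, where $e^\delta$ is transcendental, as it is for every rational $\delta>0$. Let $2\le m\le J<N$. Suppose that an arithmetic formula in $T$, with arbitrary complex constants, equals the capture probability on an open subinterval of $\big(\frac m{J+1},\frac mJ\big)$. Then $T$ occurs in it at least $\binom{N-2}{\ge J-1}$ times. This is at least $2^{N-3}$ when $J\le N/2$.*

*Proof.* A formula with $l$ occurrences of $T$ defines a rational function of degree at most $l$. The substitution $\theta=T/(1-T)$ preserves the degree. We show in Appendix C that $\sum_{|S|>J}A_S$, as a function of $\theta$, has a distinct pole for each $S\supseteq\{1,N\}$ with $|S|>J$. There are $\binom{N-2}{\ge J-1}$ such sets. ∎

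### C. Outage Probability under Self-Interference

With outage threshold $T>0$ and interference coefficient $\alpha\ge0$, the outage probability in [1] is

$$\Pr\Big[\frac{Z_1}{1+\alpha Z_2}<T\Big]=1-\Pr[W>T],\qquad \theta=\alpha T.$$

Theorem VII.1 applies when $m\ge2$ and $\alpha T(N-m)>m$. For smaller $\alpha$, including ordinary GSC with $\alpha=0$, we prove a bound only for the type of expression used in [1]. Call a closed form *elementary* if each of its special functions is the identity or the exponential.

**Theorem VII.3** (Elementary expressions). *Let $2\le m<N$, $\theta\ge0$ and $z>0$. Every elementary closed form for $\Pr[W>z]$, or for the density of $W$ at $z$, has length at least $\binom{N-1}{\ge m}$.*

*Proof.* We use the classical fact that exponentials of rational functions with nonconstant pairwise differences are linearly independent over the rational functions. Expand $\Phi$ and collect the terms whose exponents differ by constants. Each resulting coefficient is a polynomial in the arguments $r_i$, so it has at most $L$ polar hyperplanes.

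The exponents in (9) are distinct linear forms. The coefficient of $e^{-z\lambda_N}$ must therefore be $A_{\{N\}}$ for the tail, and $\lambda_NA_{\{N\}}$ for the density. The derivation of (11) and (12) is valid for all $\theta\ge0$, and shows that this coefficient has at least $\binom{N-1}{\ge m}$ polar hyperplanes. ∎

## Appendices

### Appendix A: Derivation of (6)

*A. Degenerate words.* Let $w$ be constant of length $j\ge2$, and put $\epsilon_b=\lambda_b+w_1$. Equation (5) with zero weights is the identity

$$\sum_\pi\prod_{l=1}^j\frac1{\epsilon(\pi[l])}=\frac1{\epsilon^S}.$$

Hence the sum in (3) equals $\epsilon(S)/\epsilon^S$, which vanishes on the hyperplane $\epsilon(S)=0$.

Now let $w$ be a palindrome, so that $c_l+c_{j-l}=c_j$. On the hyperplane, the $l$-th denominator of the reversal of $\pi$ is

$$\lambda(S)-\lambda(\pi[j-l])+c_l=-\big(\lambda(\pi[j-l])+c_{j-l}\big).$$

Reversal thus multiplies each term by $(-1)^{j-1}$. For even $j$ the terms cancel in pairs.

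*B. Non-degenerate words.* A *Lie monomial* is an iterated bracket of letters, where $[p,p']=pp'-p'p$ and products are concatenations of words. We use the following theorem of Duchamp and Thibon [11]; a second proof is in [12].

> A nonempty word has coefficient zero in every Lie polynomial with integer coefficients if and only if it is a power $a^n$ of a letter with $n>1$, or a palindrome of even length.

Assume that $R_w\equiv0$. It suffices to show that $w$ has coefficient zero in every Lie monomial.

Take $S=\{1,\dots,j\}$. On the hyperplane $\epsilon(S)=0$, define

$$\psi_\pi=\prod_{l=1}^{j-1}\frac1{\epsilon(\pi[l])},$$

and let $\mathcal V_S$ be the linear span of these functions. Substitute $\lambda_b=-w_b+t\epsilon_b$ in (3). The $l$-th denominator becomes $\sum_{i\le l}(w_i-w_{\pi_i})+t\,\epsilon(\pi[l])$. Multiplying by $t^{j-1}$ and letting $t\to0$ gives

$$\sum_{\pi:\ w_{\pi_1}\cdots w_{\pi_j}=w}\psi_\pi=0. \tag{13}$$

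Let $p$ be a Lie monomial in which each element of $S$ occurs once, and let $\langle p,\pi\rangle$ be the coefficient of the word $\pi$ in it. We claim that some linear functional on $\mathcal V_S$ sends each $\psi_\pi$ to $\langle p,\pi\rangle$. We argue by induction, the case $|S|=1$ being trivial.

Write $p=[p',p'']$, where $p'$ and $p''$ use the complementary sets $S'$ and $S''$. Consider the linear operation of multiplying by $\epsilon(S')$ and restricting to $\epsilon(S')=0$. On $\epsilon(S)=0$, the only nonempty proper subset sums proportional to $\epsilon(S')$ are $\epsilon(S')$ itself and $\epsilon(S'')=-\epsilon(S')$. So, for orderings $\pi'$ of $S'$ and $\pi''$ of $S''$, the operation acts by

$$\psi_{\pi'\pi''}\mapsto\psi_{\pi'}\psi_{\pi''},\qquad \psi_{\pi''\pi'}\mapsto-\psi_{\pi'}\psi_{\pi''},$$

and it sends every other $\psi_\pi$ to zero. The two factors depend on disjoint sets of variables, so the image lies in $\mathcal V_{S'}\otimes\mathcal V_{S''}$. Composing with the tensor product of the functionals for $p'$ and $p''$ proves the claim.

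Applying this functional to (13) gives

$$\sum_{\pi:\ w_{\pi_1}\cdots w_{\pi_j}=w}\langle p,\pi\rangle=0.$$

The left-hand side is the coefficient of $w$ in the monomial obtained from $p$ by replacing each $b$ with the letter $w_b$. Every Lie monomial with the same letters as $w$, counted with multiplicity, arises in this way. No other monomial can contain $w$. Hence $w$ is degenerate.

### Appendix B: Derivation of (7)

As in [1], fix the set $B$ of the $m$ largest RVs, the index $i\in B$ of rank $m$, and its value $u$. For large rates, integrating out the other RVs gives the contribution

$$\int_0^\infty\lambda_ie^{-x_iu}\prod_{a\in B\setminus\{i\}}\frac{\lambda_ae^{-x_au}}{x_a}\ \prod_{b\notin B}\frac{\lambda_b(1-e^{-y_bu})}{y_b}\,du .$$

Summing over $i$ and $B$ gives

$$M_w=\Lambda\sum_{|B|=m}\frac{x(B)}{x^B}\int_0^\infty e^{-x(B)u}\prod_{b\notin B}\frac{1-e^{-y_bu}}{y_b}\,du. \tag{14}$$

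Expand the last product over the subsets $C\subseteq I_N\setminus B$ and integrate. The term indexed by $(B,C)$ has sign $(-1)^{|C|}$ and denominator

$$x(B)+y(C)=\lambda(S)+c_{|S|},\qquad S=B\cup C.$$

Collecting the terms with the same $S$ gives (7). This step replaces the $\binom Nm2^{N-m}$ pairs of sets by at most $2^N$ sets.

Alternatively, for $k\le N-m$, one can leave $k$ factors of (14) unexpanded and use the Laplace integral for the Lauricella function:

$$\int_0^\infty e^{-\sigma u}\prod_{b=1}^k\frac{1-e^{-y_bu}}{y_b}\,du=\frac{k!}{\sigma^{k+1}}\,F_A^{(k)}\Big(k+1;1,\dots,1;2,\dots,2;-\frac{y_1}\sigma,\dots,-\frac{y_k}\sigma\Big).$$

This expresses $M_w$ through $\binom Nm2^{N-m-k}$ Lauricella functions of $k$ variables.

### Appendix C: Poles for the Exponentially Decaying Profile

Put $q=e^\delta$, so that $\lambda_b=q^{b-1}$. Since $q$ is transcendental, two rational expressions in $q$ with rational coefficients are equal only if they are identical.

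*A. Location of the poles.* Let $|S|=j>J$, so that $c_j=m-\theta(j-m)$. By (10), the finite poles of $A_S$ in $\theta$ are among the zeros of $c_j$, of $x_b$ with $b\in S$, and of $y_b$. These are, respectively,

$$\frac m{j-m},\qquad \frac{m-\lambda(S)/\lambda_b}{j-m},\qquad \frac m{j-m-\lambda(S)/\lambda_b}. \tag{15}$$

Now fix $S\supseteq\{1,N\}$, and let

$$\theta_S=\frac{m-\lambda(S)}{j-m}$$

be the zero of $x_1$. As a polynomial in $q$, it has degree $N-1$, leading coefficient $-1/(j-m)$, and nonzero constant term $(m-1)/(j-m)$.

It is therefore neither constant nor the reciprocal of a Laurent polynomial. So it differs from every number of the first or third kind in (15), for every set. A number of the second kind has degree $N-1$ only if $b=1$ and its set contains $N$. Its leading coefficient then determines the size of the set, and its other coefficients determine the set itself.

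Thus the only denominator in $\sum_{|S'|>J}A_{S'}$ that vanishes at $\theta_S$ is $x_1$ in $A_S$.

*B. The residue is nonzero.* At $\theta_S$ we have $s_S=1$. Hence $x_b=q^{b-1}-1$ and $y_b=x_b+d$, where

$$d=1+\theta_S=-\frac{x(S)}{j-m}.$$

Put $S^*=S\setminus\{1\}$. Up to a nonzero factor, the coefficient of $1/x_1$ in (10) is

$$\sum_{B\subseteq S^*,\,|B|=m-1}x(B)\frac{y^B}{x^B}
=\sum_{C\subseteq S^*,\,|C|=m-2}y(S^*\setminus C)\frac{y^C}{x^C}
=\sum_{C}\big(d-x(C)\big)\prod_{b\in C}\Big(1+\frac d{x_b}\Big). \tag{16}$$

The last step uses $y(S^*\setminus C)=x(S)-x(C)+(j-m+1)d=d-x(C)$.

It remains to show that (16) is not the zero function of $q$. Let $q\to\infty$. Then $|d|$ and $x_N$ have order $q^{N-1}$, while $0<x_b=o(|d|)$ for $1<b<N$.

A term with $N\notin C$ equals $(1+o(1))\,d^{m-1}/x^C$. Such terms exist because $j-2\ge m-1$, and they all have the same sign.

A term with $N\in C$ is $O\big(|d|^{m-2}/x^{C\setminus\{N\}}\big)$. It is negligible compared with the term obtained by replacing $N$ with an element of $S^*\setminus C$.

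Hence (16) is nonzero for large $q$, and so for every transcendental $q$. Each $\theta_S$ is therefore a pole.

## References

[1] S. S. Nam, H.-C. Yang, M.-S. Alouini, and D. I. Kim, "Technical report: An MGF-based unified framework to determine the joint statistics of partial sums of ordered i.n.d. random variables," arXiv:1307.8199, 2013.

[2] S. S. Nam, M.-S. Alouini, and H.-C. Yang, "An MGF-based unified framework to determine the joint statistics of partial sums of ordered random variables," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[3] V. B. Nevzorov, "Representations of order statistics based on exponential variables with different scale parameters," *Zap. Nauchn. Sem. LOMI*, vol. 136, 1984.

[4] Y. Ma and S. Pasupathy, "Efficient performance evaluation for generalized selection combining on generalized fading channels," *IEEE Trans. Wireless Commun.*, vol. 3, 2004.

[5] N. Ben Rached, Z. Botev, A. Kammoun, M.-S. Alouini, and R. Tempone, "On the sum of order statistics and applications to wireless communication systems performances," *IEEE Trans. Wireless Commun.*, vol. 17, pp. 7801–7813, 2018.

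[6] H. M. Kiah, A. Vardy, and H. Yao, "Computing permanents on a trellis," arXiv:2107.07377, 2021.

[7] A. G. Vitushkin and G. M. Henkin, "Linear superpositions of functions," *Russian Math. Surveys*, vol. 22, 1967.

[8] A. Khovanskii, *Topological Galois Theory*. Springer, 2014.

[9] J. V. Pereira, "Vector fields, invariant varieties and linear systems," *Ann. Inst. Fourier*, vol. 51, 2001.

[10] A. M. Odlyzko, "On subspaces spanned by random selections of ±1 vectors," *J. Combin. Theory Ser. A*, vol. 47, 1988.

[11] G. Duchamp and J.-Y. Thibon, "Le support de l'algèbre de Lie libre," *Discrete Math.*, vol. 76, 1989.

[12] I. C. Michos, "On the support of the free Lie algebra: the Schützenberger problems," arXiv:0807.3519, 2008.

[13] H. Frost and L. Mason, "Lie polynomials and a twistorial correspondence for amplitudes," *Lett. Math. Phys.*, vol. 111, 2021.

[14] A. Shpilka and A. Wigderson, "Depth-3 arithmetic circuits over fields of characteristic zero," *Comput. Complexity*, vol. 10, 2001.
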